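# A Converse to Kolmogorov's Theorem on Convergence in Measure and Its Application in Pattern Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fourier sums over finite sets exhausting $\mathbb Z^d$ are shown to converge in measure for every probability density if and only if the indicators of the sets are signed sums of a bounded number of arithmetic progressions. The condition remains necessary for densities in any class $L\psi(L)$ with $\psi(t)=o(\sqrt{\log t})$, and for $d=1$ this order is sharp. For symmetric sets of $o(n)$ frequencies, the same condition characterizes density-free Bayes risk consistency of the nonrecursive trigonometric series classifier. Hence for $d\ge2$ no such classifier is density-free, however the system is ordered. The sequential classifier is density-free for suitable cubes. For $d\ge2$ it is not if its set stays unchanged over infinitely many time intervals $(n,(1+\varepsilon)n]$.**

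## I. Introduction

Consider a sample $X_1,\dots,X_n$ from a density $f$ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For a finite set $\Lambda\subset\mathbb Z^d$ write

$$S_\Lambda f=\sum_{\xi\in\Lambda}\hat f(\xi)e_\xi,\qquad e_\xi(x)=e^{2\pi i\xi\cdot x}.\tag{1}$$

Let $\Lambda_1,\Lambda_2,\dots$ be finite sets such that

$$\text{every }\xi\in\mathbb Z^d\text{ belongs to all but finitely many }\Lambda_n.\tag{2}$$

This covers the first $N(n)\to\infty$ functions in any ordering of the trigonometric system, but the sets need not be nested. With $Q_n=\sum_{\xi\in\Lambda_n}e_\xi$, the estimate of Čencov [3] and its sequential version, due to Rutkowski [13], are

$$\frac1n\sum_{i=1}^nQ_n(x-X_i)\qquad\text{and}\qquad\frac1n\sum_{i=1}^nQ_i(x-X_i).\tag{3}$$

Rutkowski showed that with the Haar system his classification procedure is *density-free*, that is, Bayes risk consistent for all class densities. We ask which choices of $\Lambda_n$ give the trigonometric system this property. As will be seen, for the first estimate in (3) this amounts to asking when $S_{\Lambda_n}f\to f$ in measure for every $f$.

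For $d=1$ and intervals, convergence in measure is Kolmogorov's theorem [9]. For squares in $d=2$, Getsadze [7] and Konyagin [10] showed that it fails, even in Orlicz classes slightly wider than $L\log L$. These results concern particular shapes. In this correspondence we treat all sequences (2).

Let $c(\Lambda)$ be the least number of finite arithmetic progressions $P_j=\{a_j,a_j+u_j,\dots,a_j+m_ju_j\}$ for which

$$1_\Lambda=\sum_j\pm1_{P_j}.\tag{4}$$

Theorem 1 bounds $c(\Lambda)$ under a weakened form of Kolmogorov's inequality. Theorem 2 shows that boundedness of $c(\Lambda_n)$ is necessary and sufficient for convergence in measure. Theorem 3 applies this to classification.

Theorem 1 is a weak type counterpart of the idempotent theorem of Cohen [4], [8]. The closest earlier result is the inverse Littlewood theorem, recently proved by Alsalem [1] after work of Bloom and Green [2]. It states that if $\sum_{\xi\in\Lambda}e_\xi$ has $L^1(\mathbb T)$ norm $O(\log|\Lambda|)$, then (4) holds with boundedly many terms outside a small exceptional set, which cannot in general be removed. That theorem applies when the function $\omega$ below is bounded, and its methods may well give the exact form (4) in that case. In general our hypothesis directly yields only the norm bound $o(\log^{3/2}|\Lambda|)$. Our proof uses neither [1] nor Freiman's theorem.

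We do use several classical devices: transference [6], complex convexity [5], the outer functions of McGehee, Pigno, and Smith [11], and Stein's random translations [14]. Lemma 4 is modeled on Szegő's theorem on power series with finitely many different coefficients [15], and Lemma 5 on Paley's inequality [12].

## II. Frequency Sets

Let $\|K\|_*=\sup_{\lambda>0}\lambda|\{|K|>\lambda\}|$.

*Theorem 1:* Let $\omega$ be positive and nondecreasing on $[1,\infty)$, with $\omega(t)=o(\sqrt{\log t})$ as $t\to\infty$. There is a constant $C(\omega,d)$ such that $c(\Lambda)\le C(\omega,d)$ for every finite $\Lambda\subset\mathbb Z^d$ satisfying

$$\|S_\Lambda h\|_*\le\omega(t)\quad\text{whenever }t\ge1,\ \|h\|_1\le1,\ \|h\|_\infty\le t.\tag{5}$$

We shall pass to a limit of counterexamples and show that its first points form finitely many progressions. We then subtract these and repeat, and finally show that the process stops.

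### A. Tame Functions

Put $\mathbb N=\{0,1,\dots\}$. Groups are abelian, and orders are total and translation invariant. Points of an auxiliary torus are written $z=(z_1,\dots,z_m)$ with $|z_j|=1$. For a function $g$ on $\mathbb Z^m$ and a trigonometric polynomial $h$, put $T_gh=\sum_lg(l)\hat h(l)z^l$.

Call an integer-valued function $w$ on a group $G$ *tame* if, for some $\omega$ as in Theorem 1, all the operators $T_{w\circ\pi}$ satisfy (5) on polynomials. Here $m$ is arbitrary and $\pi:\mathbb Z^m\to G$ is any affine map.

Taking $h=1$ shows that tame functions are bounded. Sums and differences of tame functions are tame. Composition with an affine map preserves tameness and $\omega$. So does a pointwise limit, possibly along an ultrafilter, of functions with a common $\omega$, since each test involves finitely many values.

If (5) holds, then $1_\Lambda$ is tame with $2\omega$. Indeed, for $\pi(l)=a+\sum l_j\gamma_j$ apply (5) to

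$$h_z(x)=e_a(x)\,h\big(z_1e_{\gamma_1}(x),\dots,z_me_{\gamma_m}(x)\big).$$

This gives $\|S_\Lambda h_z\|_*\le(1+\|h_z\|_1)\omega(t)$. Now integrate the distribution functions over $z$.

A *ray* is a set $a+\mathbb Nu$ with $u\ne0$. Up to modulation, the projection onto a ray in $\mathbb Z^r$ is a conditional expectation followed by the one-dimensional Riesz projection. By Kolmogorov's inequality, indicators of rays, and hence of points, are tame with an absolute constant.

For $\lambda\ge1$ we have the elementary bounds

$$\|K\|_{1/2}\le4\|K\|_*,\qquad\int\min(|K|,\lambda)\le1+\|K\|_*\log\lambda.\tag{6}$$

If $w$ is tame, $t\geq 2$, and $h$ is as in (5), then $\|T_{w\circ\pi}h\|_2^2=O(t)$. Taking $\lambda=t$ in (6) therefore gives

$$\|T_{w\circ\pi}h\|_1=O(\log^2t).\tag{7}$$

Our test functions are the Riesz product $R_m(z)=\prod_{j\le m}(1+\operatorname{Re}z_j)$ and the Fejér kernel $\Phi_L(y)=\sum_{|l|<L}(1-|l|/L)y^l$. Both have $L^1$ norm one, and their maxima are $2^m$ and $L$. Given a tame $w$ and elements $\gamma_1,\gamma_2,\dots$ of $G$, write

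$$F_m^a(z)=\sum_{l\in\{0,\pm1\}^m}2^{-\sum|l_j|}\,w(a+l\cdot\gamma)\,z^l.$$

Testing on $R_m$ gives

$$\|F_m^a\|_*\le\omega(2^m)=o(\sqrt m).\tag{8}$$

*Lemma 1:* If $F_m^{-\gamma_{m+1}}=0$, then for $p=1/2$ and $p=1$,

$$\|F_{m+1}^0\|_p^2\ge\|F_m^0\|_p^2+\tfrac1{16}\|F_m^{\gamma_{m+1}}\|_p^2.$$

*Proof:* For $0<|b|\le|a|$, Parseval's identity for $(1+b\zeta/a)^{1/4}$ shows that the mean of $|a+b\zeta|^{1/2}$ over $|\zeta|=1$ is at least

$$|a|^{1/2}(1+|b/a|^2/16)\ge(|a|^2+|b|^2/4)^{1/4}.$$

The mean is symmetric in $a$ and $b$, so the last bound holds for all $a,b$. By Jensen's inequality, the mean of $|a+b\zeta|^p$ is at least $(|a|^2+|b|^2/4)^{p/2}$. Apply this to $F_{m+1}^0=F_m^0+\frac12z_{m+1}F_m^{\gamma_{m+1}}$ and use the reverse Minkowski inequality in $L^{p/2}$. ∎

*Lemma 2:* Let $\mathbb Z^m$ be ordered, and let $I$ be an initial segment. Let $K$ be a trigonometric polynomial with $\|K\|_*\le B$, and let $\phi$ be its part with frequencies in $I$. For $\lambda>0$ and every polynomial $\chi$ with frequencies in $I$,

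$$|\langle\phi,\chi\rangle|\le\int\min(|K|,\lambda)|\chi|+2\sqrt{B/\lambda}\,\|\phi\chi\|_2.$$

*Proof:* The function $v=\log^+(|K|/\lambda)$ satisfies $\|v\|_2^2\le2B/\lambda$. Put

$$V=\hat v(0)+2\sum_{l>0}\hat v(l)z^l,\qquad\Omega=e^{-V}.$$

Then $\operatorname{Re}V=v\ge0$. Hence $|K\Omega|=\min(|K|,\lambda)$ and $\|\Omega-1\|_2\le\|V\|_2\le2\sqrt{B/\lambda}$. Approximating $V$ by its Fejér means shows that $\Omega$ has no negative frequencies. Therefore $\langle K\Omega,\chi\rangle=\langle\phi\Omega,\chi\rangle$, and the assertion follows. ∎

### B. The First Points of a Tame Function

A sequence $\xi_1<\xi_2<\cdots$ is the *edge* of a subset of an ordered group if, for every $j$, the elements of the subset not exceeding $\xi_j$ are exactly $\xi_1,\dots,\xi_j$.

*Lemma 3:* Let $w$ be tame on $G$, and let $\rho$ be a homomorphism of $G$ onto an ordered group $G'$. Suppose that $\rho(\operatorname{supp}w)$ has an edge. Then some coset $Z$ of a subgroup of $G'$ contains a tail of the edge, and this tail has no upper bound in $Z$.

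*Proof:* Let $G_0$ consist of those $x\in G'$ for which every tail contains two points at distance greater than $|x|$. This is an order-convex subgroup. If a tail lies in one coset of $G_0$, we are done. Assume otherwise, so that every coset contains only finitely many points of the edge.

For positive $x\notin G_0$ and $m\ge1$, there is a tail all of whose differences $\delta$ satisfy $m|\delta|<x$. If not, adding $m+1$ successive increments with $m\delta\ge x$ would give $x\in G_0$.

Choose points $a_1<\dots<a_{m+1}$ of the edge, in different cosets, as follows. Given $a_j$, let $x_j$ be its least distance from a point of $\rho(\operatorname{supp}w)$ outside $a_j+G_0$. Take all later points from a tail whose differences satisfy $m|\delta|<x_j$. With $\delta_j=a_{m+1}-a_j$ we then have

$$\delta_j\notin G_0,\qquad\delta_j\ge x_j>m\delta_i\quad(j<i\le m).$$

Thus every nontrivial sum $y=\sum_{i>j}l_i\delta_i$ with $l_i\in\{0,\pm1\}$ satisfies $y\notin G_0$ and $|y|<x_j$. It follows that $a_j+y\notin\rho(\operatorname{supp}w)$.

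Lift each $a_j$ to $\tilde a_j\in\operatorname{supp}w$. Put $\gamma_j=\tilde a_{m+1}-\tilde a_j$ and $K=F_m^{\tilde a_{m+1}}$. By the preceding paragraph, the part of $K$ with lexicographically negative frequencies is

$$\phi=\tfrac12\sum_{j\le m}w(\tilde a_j)\bar z_j.$$

We have $\|\phi^2\|_2\le\sqrt2\|\phi\|_2^2$. Lemma 2 with $\chi=\phi$, $B=\omega(2^m)$, and $\lambda=32B$ yields $\sqrt m/2\le\|\phi\|_2\le64\,\omega(2^m)$. This is false for large $m$. ∎

Let $W$ be a finite symmetric set not containing zero. A *half* of $W$ is a subset $V$ such that $W=V\cup(-V)$ and no nonempty sum of elements of $V$, with repetitions allowed, is zero. By Gordan's alternative, a finite subset of $\mathbb Z^m$ has the latter property exactly when some integer linear form is positive on it.

*Lemma 4:* Let $w$ be tame on an ordered group, with support bounded below. There are a finite symmetric set $W\not\ni0$ and an element $b$ such that, for every half $V$ of $W$ and all $a,a'>b$:

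1) if $w(a-x)=0$ for all $x\in V$, then $w(a)=0$;
2) if $w(a-x)=w(a'-x)$ for all $x\in V$, then $w(a)=w(a')$.

In particular, a tame function on $\mathbb Z$ with support bounded below is eventually periodic.

*Proof:* Translate so that the support is nonnegative, and suppose that no such $W$ and $b$ exist. We construct positive elements with $\gamma_{m+1}>\gamma_1+\dots+\gamma_m$.

Given the first $m$, let $b$ be their sum, and let $W$ consist of the elements $l\cdot\gamma$ with $0\ne l\in\{0,\pm1\}^m$. One of the two assertions fails for some $V,a,a'$. Accordingly put $P=F_m^a$ or $P=F_m^a-F_m^{a'}$. The constant term of $P$ is a nonzero integer, and its other frequencies satisfy $l\cdot\gamma\in V$.

Some integer vector $\nu$ has $\nu\cdot l>0$ for all these other frequencies. Thus $P(z_1\zeta^{\nu_1},\dots,z_m\zeta^{\nu_m})$ is an algebraic polynomial in $\zeta$ with the same constant term. Subharmonicity gives $\|P\|_{1/2}\ge1$.

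We may therefore choose $\gamma_{m+1}$ equal to $a$ or $a'$ so that $\|F_m^{\gamma_{m+1}}\|_{1/2}\ge1/4$. Since $F_m^{-\gamma_{m+1}}=0$, Lemma 1 applies at every step. It gives $\|F_m^0\|_{1/2}\ge\sqrt m/16$, contrary to (6) and (8).

The last assertion follows from 2), because $w$ takes finitely many values. ∎

*Lemma 5:* Let $J$ be tame on $G$, and let $\rho$ be a homomorphism of $G$ onto an ordered group. Suppose that $\rho(\operatorname{supp}J)$ has a lower bound but no upper bound. Then $J(\xi)1_{\mathbb N}(l)$ is not tame on $G\times\mathbb Z$.

*Proof:* Translate so that $\rho\ge0$ on the support. Choose $\gamma_{m+1}\in\operatorname{supp}J$ with $\rho(\gamma_{m+1})>\rho(\gamma_1+\dots+\gamma_m)$, and form $F_m^a$ with $w=J$. The constant term shows that $\|F_m^{\gamma_{m+1}}\|_1\ge1$. By Lemma 1, $F=F_m^0$ satisfies $\|F\|_1\ge\sqrt m/4$. Also $|F|\le\lambda:=2^m\|J\|_\infty$.

Put $L=16\lambda$ and test the product function on $R_m(z)\Phi_L(y)$, whose maximum is $O(4^m)$. The result is $F(z)P(y)$, where

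$$(1-y)P(y)=1-\frac1L\sum_{l=1}^Ly^l.$$

Hence $|P(y)|\ge1/(2|1-y|)$ when $|1-y|\ge4/L$. If $|F(z)|\ge1$, it follows that $|F(z)P(y)|>\lambda$ whenever

$$\frac{|F(z)|}{4\lambda}\le|1-y|<\frac{|F(z)|}{2\lambda}.$$

These $y$ form a set of measure at least $|F(z)|/(4\pi\lambda)$. Therefore $\|FP\|_*\ge(\|F\|_1-1)/(4\pi)$, which is not $o(\sqrt m)$. ∎

*Lemma 6:* Let $w$ be tame on an ordered group, and let its support have an edge $E$. Then $E$ is a disjoint union of a finite set and finitely many rays, on each of which $w$ is constant.

*Proof:* Restrict $w$ to the coset given by Lemma 3 and translate. This discards finitely many points of $E$. We may thus assume that $E$ is the whole support and has no upper bound. With $W$ from Lemma 4, the set $E$ has the following property.

(P) For every half $V$ of $W$, all but finitely many points $a$ of the set have a predecessor $a-x$ in the set, with $x\in V$.

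Suppose that a set with property (P) has no infinite chain of such predecessors for a given $V$. Then it is contained in $A+\mathbb NV$ for a finite set $A$, where $\mathbb NV$ denotes the finite sums of elements of $V$. We then say that $V$ *generates* the set.

The positive half $V_0$ generates $E$. We may therefore restrict $w$ to a finitely generated subgroup containing $E$ and $W$, which we identify with $\mathbb Z^r$.

Take a real linear form positive on $V_0$. Move it to its negative along a polygonal path that crosses the distinct hyperplanes $x^\perp$, $x\in W$, one at a time. This gives halves $V_0,V_1,\dots,V_s=-V_0$. For each $i<s$ there are a primitive vector $u$ and a form $\ell$ with $\ell(u)=0$ such that:

- each element of $V_i$ either is a positive multiple of $u$ or has $\ell>0$;
- $V_{i+1}$ is obtained from $V_i$ by reversing the multiples of $u$.

We construct sets $E=E^0\supset E^1\supset\dots\supset E^s$ such that $w^i=w1_{E^i}$ is tame, $E^i$ has property (P), and $V_i$ generates $E^i$.

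Suppose that $E^i$ is given. Then $\ell$ is bounded below on $E^i$, and each set $E^i\cap\{\ell\le t\}$ lies in finitely many lines $\xi+\mathbb Zu$. On each line the support is bounded in the direction $-u$, so $w^i$ is eventually periodic there by Lemma 4. Hence $J(\xi)=\lim_Nw^i(\xi+N!u)$ exists and is tame. The function

$$J(\xi)1_{\mathbb N}(l)=\lim_Nw^i\big(\xi+(2l+1)N!u\big)$$

is also tame. By Lemma 5, $\ell$ is bounded above on $\operatorname{supp}J$. Thus only finitely many of the lines meet $E^i$ in an infinite set.

Remove these lines to obtain $E^{i+1}$. The removed part has the form asserted in the lemma, so $w^{i+1}$ is tame. Every set $E^{i+1}\cap\{\ell\le t\}$ is now finite.

It follows that only finitely many points of $E^{i+1}$ have lost a predecessor, so (P) persists. Moreover, along a chain of $V_{i+1}$-predecessors $\ell$ does not increase and no point is repeated. Such chains in $E^{i+1}$ are therefore finite, and $V_{i+1}$ generates $E^{i+1}$.

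Finally, $E^s$ lies both in a set $A+\mathbb NV_0$ and in a set $A'-\mathbb NV_0$, with $A$ and $A'$ finite. So $E^s$ is finite. ∎

### C. Proof of Theorem 1

Suppose that sets $\Lambda^{(\nu)}$ satisfy (5) and $c(\Lambda^{(\nu)})\to\infty$. Order $\mathbb Z^d$ by an injective real linear form. Let $G$ be its ultrapower along a nonprincipal ultrafilter in $\nu$, and put $w(\xi)=\lim_\nu1_{\Lambda^{(\nu)}}(\xi_\nu)$.

For $a,u\in G$ with $u>0$, the *long ray* extending $a+\mathbb Nu$ is the ultraproduct of the sets $a_\nu+\mathbb Nu_\nu$. Since each test involves finitely many values, $w$ and the indicators of long rays are tame.

Put $w_0=w$, and suppose that $w_n$ has infinite support. As an ultraproduct of functions with well-ordered supports, it has an edge $E_n$. Let $H_n$ be the set of elements not exceeding some point of $E_n$.

By Lemma 6, $w_n1_{E_n}$ is a finite integer combination of indicators of disjoint points and rays. Replace these rays by their long rays and subtract the combination from $w_n$. This defines a tame function $w_{n+1}$. Each ray is increasing and cofinal in $E_n$, so its long ray has no further points in $H_n$. Thus $w_{n+1}=0$ on $H_n$, and $E_{n+1}$, if it exists, lies above $H_n$.

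Suppose that some $w_n$ has finite support. A point is a difference of two long rays, so $w$ is a finite signed sum of long rays. Then, for a set of $\nu$ in the ultrafilter, $1_{\Lambda^{(\nu)}}$ is a signed sum of a fixed number of increasing rays. Cutting them at $\max\Lambda^{(\nu)}$ bounds $c(\Lambda^{(\nu)})$, a contradiction.

It remains to exclude an infinite process. Put two positive elements of $G$ in the same *class* if they have a common multiple with ordinary positive integer factors. Classify the rays of the sets $E_n$ by their differences. If $R$ is the long ray extending $a+\mathbb Nu'$ and $u$ is in the class of $u'$, then for each $\xi$ and all large $N$,

$$1_R(\xi+N!u)-1_R(\xi-N!u)=1_{a+\mathbb Zu'}(\xi).\tag{9}$$

The rays are pairwise disjoint. Within one class, so are the lines $a+\mathbb Zu'$.

*Case 1: finitely many classes occur.* Replacing $w$ by some $w_n$, we may assume that each class occurs at infinitely many stages. Choose one representative of each class, and let $u$ be the smallest.

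A long ray of another class, with difference $u'$, meets each line $\xi+\mathbb Zu$ at most once. Otherwise $Nu=lu'$ for an ordinary positive integer $N$ and an element $l$ of the ultrapower of $\mathbb N$. Minimality of $u$ would make $l$ finite, so $u$ and $u'$ would be in the same class.

Let $U=\{x:|x|\le Nu\text{ for some }N\in\mathbb N\}$ and $H=\bigcup H_n$. If $\xi\in H$, then $\xi+U\subset H_n$ for every sufficiently late stage $n$ containing a ray of the class of $u$. On $H_n$ the function $w$ is a finite combination of points and long rays. Therefore, for $\xi\in H$ and an integer $l\ne0$, the limit of $w(\xi+lN!u)$ exists and depends only on $\xi$ and the sign of $l$.

Taking a limit along an ultrafilter, define on all of $G$ the tame function

$$J(\xi)=\lim_N\,[w(\xi+N!u)-w(\xi-N!u)].$$

By (9), its support in $H$ is the union of the lines through the rays of the class of $u$. The rays of this class at one stage are mutually cofinal, so they lie in one coset of $U$. Later stages give strictly higher cosets. These cosets form the edge of the image of $\operatorname{supp}J$ in $G/U$.

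Apply Lemma 3, and let $Z\subset G$ be the preimage of the coset it provides. Then $Z\subset H$. Hence on $Z\times\mathbb Z$,

$$J(\xi)1_{\mathbb N}(l)=\lim_N\,[w(\xi+(2l+1)N!u)-w(\xi-N!u)].$$

After $Z$ is translated to a subgroup, the right side is tame. This contradicts Lemma 5.

*Case 2: infinitely many classes occur.* Choose $n$ so that the rays of $E_0,\dots,E_n$ fall into $k$ classes, where $k$ is arbitrarily large. Below, $O$ and $o$ refer to $k\to\infty$ and depend only on $\omega$.

On $H_n$ write $w=r_1+\dots+r_k$, where $r_i$ collects the long rays of class $i$, and the single points are added to $r_1$. Choose one ray $a_i+\mathbb Nu_i\subset H_n$ from each class. Put $L=2^{8k}$, $v_i=N_i!u_i$, and

$$\pi(\epsilon,l)=\sum\epsilon_ja_j+\sum l_jv_j,\qquad(\epsilon,l)\in\mathbb Z^k\times\mathbb Z^k.$$

Let $\Delta_i(\xi)=r_i(\xi)-r_i(\xi-v_i)$, and let $\mathbf e_i$ be the $i$th unit vector. We claim that if $N_1,\dots,N_k$ are large and increase fast enough, then for $\epsilon\in\{0,\pm1\}^k$ and $\|l\|_\infty\le2L$,

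$$\Delta_i(\pi(\epsilon,l))\ne0\quad\text{implies}\quad l\in\{0,\mathbf e_i\}.\tag{10}$$

To see this, embed the group generated by the finitely many points and differences involved as a lattice in a real vector space. The support of $\Delta_i$ lies in $A_i+[0,1]v_i$, where $A_i$ is finite and independent of the $N_j$. Each $u_j$ with $j\ne i$ is nonzero modulo $\mathbb Ru_i$. In that quotient, the last nonzero term $l_jv_j$ with $j\ne i$ would dominate all the others. So these $l_j$ vanish, and then $l_i\in\{0,1\}$ for large $N_i$.

By (9) we may also assume that

$$c_i=r_i(a_i+v_i)-r_i(a_i-v_i)\ \text{ is a nonzero integer.}\tag{11}$$

Put $\kappa(z,y)=R_k(z)\prod_{j\le k}\Phi_L(y_j)$ and $K=T_{w\circ\pi}\kappa$. Since $\log\|\kappa\|_\infty=O(k^2)$, tameness and (7) give

$$\|K\|_*=o(k),\qquad\|K\|_1=O(k^4).\tag{12}$$

We shall contradict (12) with $k^2$ polynomials, each of which detects one class at one scale.

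Let $\mu$ be the geometric law $k^{-1}(1-1/k)^{t-1}$, $t\ge1$, conditioned on $t\le k^2$. Put $q(y)=\sum_t\mu(t)(1-y^t)$. Without the conditioning this would equal $(1-y)/(1-(1-1/k)y)$. Hence, for large $k$,

$$|q(y)|\le\min(1+2/k,\ k^2|1-y|).$$

For $1\le i\le k$ and $m\in\{2^{k+1},2^{k+2},\dots,2^{2k}\}$ define

$$p_{i,m}(y)=(1-y_i^{m+1})\,\frac{1+y_i+\dots+y_i^{m-1}}m\prod_{j\ne i}q(y_j).$$

Write $s_i=|1-y_i|$. The product of the first two factors has modulus at most $4\min(ms_i,1/(ms_i))$. Its sum over $m$ is $O(\min(1,2^{-k}/s_i))$. Thus $\sum_m|p_{i,m}|$ is $O(1)$ for an index $i$ minimizing $s_i$, and is $O(k^22^{-k})$ for each other index. Consequently

$$\sum_{i,m}|p_{i,m}(y)|=O(1)\quad\text{uniformly in }y.\tag{13}$$

Fix $p=p_{i,m}$ and put

$$g(\epsilon,l)=\sum_t\hat p(t)\,w(\pi(\epsilon,l-t)).$$

The exponents satisfy $0\le t_j\le2\cdot4^k$, and $\sum_t|\hat p(t)|\le2^k$. Since all shifts are backward, we may replace $w$ by $\sum r_j$ whenever $\pi(\epsilon,l)\in H_n$. We need three facts about $g$.

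*First, $g(\mathbf e_i,m\mathbf e_i)=c_i$.* In this value the $i$th coordinate of $l-t$ runs over $\pm1,\dots,\pm m$ and is never zero. For $j\ne i$, the polynomial $p$ is divisible by $1-y_j$, so $r_j$ contributes nothing by (10). Again by (10), the contribution of $r_i$ comes only from the constant terms of the factors $q$. By (10) and (11) it equals $c_i$.

*Second, for large $k$, the sum of $|g(\epsilon,l)|$ over the frequencies of $\kappa$ with $\pi(\epsilon,l)\in H_n$ is at most $2^{6k}$.* Indeed, $p$ is a convex combination of polynomials $y_i^{t_0}\prod_j(1-y_j^{t_j})$ with $t_j\le4^k+1$. Applied to $w\circ\pi$, each of these gives a function bounded by $2^k$. Applied to $r_j\circ\pi$, it gives a signed sum of $2^{k-1}t_j$ shifts of $\Delta_j\circ\pi$. By (10), each shift is nonzero at no more than $2\cdot3^k$ of the points considered. The sum is therefore at most $k\,12^k(4^k+1)$.

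*Third, $\|T_g\kappa-pK\|_1=o(1)$.* We have

$$T_g\kappa-pK=\sum_t\hat p(t)\,y^t\,T_{w\circ\pi}\big((y^{-t}-1)\kappa\big).$$

Since $\int|y_j^{t_j}-1|^2\Phi_L(y_j)=2t_j/L$, the norm $\|(y^{-t}-1)\kappa\|_1$ is at most $2k8^{-k}$. Dividing by this bound and applying (7), we find that the right side has $L^1$ norm $O(2^k\cdot k8^{-k}\cdot k^4)$.

By (12), (13), and the third fact, $\|T_g\kappa\|_*=O(k^4)$. Order $\mathbb Z^{2k}$ by the value of $\pi$, breaking ties lexicographically. Apply Lemma 2 to $T_g\kappa$, with the initial segment ending at $(\mathbf e_i,m\mathbf e_i)$, with $\chi=z_iy_i^m$, and with $\lambda=2^{13k}$. This segment is mapped into $H_n$.

By the first fact, $|\langle\phi,\chi\rangle|\ge\frac12(1-m/L)\ge\frac14$. By the second, $\|\phi\chi\|_2\le2^{6k}$, so the last term in Lemma 2 is $o(1)$. Using the third fact again, we obtain

$$\tfrac14-o(1)\le\int\min(|pK|,\lambda)\le\int|p|\min(|K|,\lambda^2)+\|K\|_*/\lambda.$$

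Sum over the $k^2$ polynomials. By (13), (6), and (12),

$$\frac{k^2}5\le O(1)\int\min(|K|,\lambda^2)=O(1+k\|K\|_*)=o(k^2).$$

This contradiction completes the proof of Theorem 1. ∎

## III. Pattern Classification Procedures

In this section $\psi$ is a positive nondecreasing function on $[0,\infty)$ with $\psi(t)=o(\sqrt{\log t})$ as $t\to\infty$. Let $\mathcal F_\psi$ be the set of densities on $\mathbb T^d$ with $\int f\psi(f)<\infty$.

*Theorem 2:* Assume (2). The following are equivalent:

a) $S_{\Lambda_n}f\to f$ in measure for every density $f$;

b) $S_{\Lambda_n}f\to f$ in measure for every $f\in\mathcal F_\psi$;

c) $\sup_nc(\Lambda_n)<\infty$.

If $d\ge2$, all three are false.

*Proof:* A finite progression is a difference of two rays. Thus c) gives $\|S_{\Lambda_n}h\|_*\le C\|h\|_1$, and approximation by polynomials gives a). Clearly a) implies b).

Assume b). We may enlarge $\psi$ so that it is at least one, is constant on $[0,1]$, and $\psi(e^s)$ is concave for $s\ge0$. This is possible because the least concave majorant of a locally bounded $o(\sqrt s)$ function is $o(\sqrt s)$. Then $\psi(2t)=O(\psi(t))$.

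Let $\|\cdot\|$ be the Luxemburg norm of the Orlicz space defined by $t\mapsto\int_0^t\psi$. This space is spanned by $\mathcal F_\psi$. By the Banach–Steinhaus theorem for convergence in measure, there is $C$ such that

$$|\{|S_{\Lambda_n}g|>C\|g\|\}|\le\tfrac14\quad\text{for all }n\text{ and }g.\tag{14}$$

Let $\|h\|_1\le1$, $\|h\|_\infty\le t$, and $\alpha=|\{|S_{\Lambda_n}h|>\lambda\}|>0$. Put $N=\lceil1/\alpha\rceil$ and

$$g=\frac1N\sum_{j\le N}\pm h(\cdot-x_j),$$

with independent random signs and uniform points $x_j$. Always $\|g\|_1\le1$ and $\|g\|_\infty\le t$, so $\|g\|\le\psi(t)$.

At each $x$, with probability at least $1-1/e$, some $|S_{\Lambda_n}h(x-x_j)|$ exceeds $\lambda$. In that event $|S_{\Lambda_n}g(x)|>\lambda/N$ for at least half of the sign choices. Since $(1-1/e)/2>1/4$, (14) forces $\lambda/N\le C\psi(t)$. Thus (5) holds with $\omega=2C\psi$, and Theorem 1 gives c).

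Finally, $\Lambda_n$ lies on $c(\Lambda_n)$ lines. For $d\ge2$, a bounded number of lines cannot cover the growing cubes required by (2). ∎

Now let $Y$ take the values $1$ and $-1$ with probabilities $p_1$ and $p_2$. Let $f_1$ and $f_2$ be the corresponding conditional densities of $X\in\mathbb T^d$. The Bayes rule follows the sign of $D=p_1f_1-p_2f_2$. Suppose that

$$\Lambda_n=-\Lambda_n,\qquad|\Lambda_n|=o(n).\tag{15}$$

For independent copies $(X_i,Y_i)$, the estimates (3) lead to the real decision functions

$$\hat D_n(x)=\frac1n\sum_{i=1}^nY_iQ_n(x-X_i),\tag{16}$$

$$\tilde D_n(x)=\frac1n\sum_{i=1}^nY_iQ_i(x-X_i).\tag{17}$$

Each procedure selects class 1 where its decision function is nonnegative. Formula (17) is the form of the sequential procedure given at the end of [13]. A procedure is called consistent if its expected probability of error tends to the Bayes risk.

*Theorem 3:* Assume (2) and (15).

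1) Procedure (16) is consistent for all priors and all class densities if and only if $\sup_nc(\Lambda_n)<\infty$. Otherwise, and hence always when $d\ge2$, it is inconsistent for some priors, some $f_1\in\mathcal F_\psi$, and $f_2\equiv1$.
2) Let $d\ge2$ and $\varepsilon>0$. Suppose that, for infinitely many $n$, the set $\Lambda_i$ is constant for $n<i\le(1+\varepsilon)n$. Then procedure (17) fails in the same way.
3) For every $d$, procedure (17) with $\Lambda_i=\{\xi:\|\xi\|_\infty\le i^{1/(d+1)}\}$ is consistent for all priors and all class densities.

*Proof:* The mean of the decision function is $A_nD$, where $A_n=S_{\Lambda_n}$ for (16) and $A_n=n^{-1}\sum_{i\le n}S_{\Lambda_i}$ for (17). By Parseval's identity, the integrated variance is at most $|\Lambda_n|/n$ or $n^{-2}\sum_{i\le n}|\Lambda_i|$, respectively. Both tend to zero.

The excess risk is the expected integral of $|D|$ over the set where the procedure disagrees with the Bayes rule. Hence $A_nD\to D$ in measure implies consistency.

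Conversely, suppose that the procedure is consistent for $f_2\equiv1$, all $f_1\in\mathcal F_\psi$, and all priors. Take $f\in\mathcal F_\psi$, $f_1=(1+f)/2$, and $p_2/p_1=b>0$. Then $D=p_1(f_1-b)$. Since $A_n1\to1$ and the variance vanishes, for every $\delta>0$ the sets

$$\{f_1<b,\ A_nf_1>b+\delta\},\qquad\{f_1>b,\ A_nf_1<b-\delta\}$$

have measure tending to zero. Letting $b$ run over a fine finite grid shows that $A_nf_1\to f_1$ in measure. Therefore $A_nf\to f$ in measure. Part 1) now follows from Theorem 2.

For 2), take the given values of $n$ and put $n'=\lfloor(1+\varepsilon)n\rfloor$. Then

$$S_{\Lambda_{n'}}f-f=\frac{n'(A_{n'}f-f)-n(A_nf-f)}{n'-n}.$$

Consistency would give condition b) of Theorem 2 for the sets $\Lambda_{n'}$, which is impossible.

For 3), we use the known fact [16] that the arithmetic means $\sigma_jD$ of the cubic partial sums of orders $0,\dots,j$ converge to $D$ in $L^1(\mathbb T^d)$. Let $b_j$ count the $i\le n$ with $\lfloor i^{1/(d+1)}\rfloor=j$. Summation by parts gives

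$$A_n=\frac1n\sum_j(j+1)(b_j-b_{j+1})\sigma_j.$$

The $b_j$ vanish for $j>n^{1/(d+1)}$ and have total variation $O(n^{d/(d+1)})$. The coefficients of the $\sigma_j$ therefore have bounded absolute sum. They add up to one, and each tends to zero. Hence $A_nD\to D$ in $L^1$. ∎

## IV. Concluding Remarks

For $d=1$ the order $\sqrt{\log t}$ cannot be reached. Put $m=\lfloor\sqrt n\rfloor$ and

$$\Lambda_n=\{-m,\dots,m\}\cup\{\pm3^j:1\le j\le m\}.$$

If $\int f\sqrt{\log^+f}<\infty$, then $\sum_j|\hat f(3^j)|^2<\infty$ by a theorem of Zygmund [17, ch. XII, (7.6)]. Together with Kolmogorov's theorem, this gives $S_{\Lambda_n}f\to f$ in measure. So (16) is consistent for such densities.

Nevertheless $c(\Lambda_n)\to\infty$. Indeed, the kernel of a progression has $\|\cdot\|_*\le1$, whereas the lacunary part of $Q_n$ has $L^{1/2}$ quasi-norm of order $\sqrt m$. Thus $o(\sqrt{\log t})$ cannot be replaced by $O(\sqrt{\log t})$ in Theorem 1, in Theorem 2, or in part 1) of Theorem 3.

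For $d\ge2$, no sequence (2) gives convergence in measure throughout $L\log^\alpha L$ with $\alpha<1/2$. Cubes give it for $\alpha=d-1$ [17, ch. XVII]. We do not know the smallest attainable exponent.

Finally, the constant in Theorem 1 is obtained by compactness, and the proof gives no explicit value for it.
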